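# When Strategically Selected Samples Must Fit on a Shortlist

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must tell a good continuous distribution from a bad one, using $m$ samples that an agent picks out of $n$. Zhang, Cheng and Conitzer (2019) gave a policy whose error is exponentially small in $m$, and to which the agent can respond while keeping only $m$ samples at a time. We determine how far this can be improved when a good agent keeps a running shortlist of $s$ samples and a bad agent is unrestricted. Let $r\in(1,\infty)$ be the maximum likelihood ratio, and let $m$ and $n/m$ tend to infinity. For $s=m$ and vanishing false rejection probability, the optimal false acceptance probability is $e^{-(I(r)+o(1))m}$, where

$$I(r)=\int_0^Y\Big(1-\frac{1-e^{-y}}{y}\Big)dy,\qquad \frac{e^Y-1}{Y}=r .$$

We also find the exact exponent for every fixed ratio $s/m\ge1$. For $s=m$ and $r\le2$, we find the optimal exponent of the larger of the two errors. As $r\to1$, it is asymptotically twice the earlier exponent.

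## 1. Introduction

When a decision maker (the *principal*) can inspect only a few samples, an interested party (the *agent*) often chooses which ones she sees. In the model of Zhang, Cheng & Conitzer (2019), henceforth ZCC, the agent makes this choice with the whole dataset in front of him. Their guarantee for multiple reported samples concerns the limit in which that dataset becomes arbitrarily large. In this limit, it matters whether the agent really has to keep it.

Suppose that a plant breeder wants a buyer to license a new line, and that the buyer will examine $m$ living specimens. The breeder raises many seedlings, one after another, but his greenhouse holds only $s$ plants. He can take notes on a plant before discarding it, but he cannot show it afterwards. The buyer wants a policy that a breeder with a good line can pass. She cannot check the size of anyone's greenhouse, so the policy must reject a bad line even if its breeder has kept everything.

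If she asks for the $m$ best specimens by some metric, then space for $m$ is enough. If she asks for specimens that fit together in some rare way, she may learn much more, but the breeder no longer knows which ones to keep. We determine how much of this additional power survives.

### 1.1. Our Results

We consider one good and one bad distribution, with maximum likelihood ratio $r\in(1,\infty)$. Throughout, only the good agent is restricted to a shortlist. Exponents refer to the limit $m\to\infty$, $n/m\to\infty$. We ask three questions.

1. How rarely can the principal accept the bad distribution, if she must almost always accept the good one?
2. With a shortlist of size $m$, is it optimal to ask for the best $m$ samples by a single metric?
3. With a shortlist of size $m$, how far can the error bound $\exp(-\frac12(1-r^{-1/2})^2m)$ of ZCC's Theorem 3 be improved?

For question (1), Theorem 1 gives a lower bound for all policies and all ways of maintaining the shortlist, and Corollary 1 matches it with deterministic policies. When $s/m\to\sigma$, the optimal exponent is

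$$I_\sigma(r)=\min_{1\le\rho\le r}\big\{\sigma I(\rho)+\ln(r/\rho)\big\}.$$

In particular, $I_1=I$. For every finite $\sigma$, the exponent is strictly below the value $\ln r$ available with unlimited storage.

The answer to question (2) is no, for every $r$ (Proposition 1). The false acceptance exponents compare as follows.

| | Exponent | As $r\to1$ | As $r\to\infty$ |
|---|---|---|---|
| Best $m$ by one metric | $\ln r-1+1/r$ | $\sim(r-1)^2/2$ | $\ln r-1+o(1)$ |
| Shortlist of size $m$ | $I(r)$ | $\sim(r-1)^2$ | $\ln r-0.577\ldots+o(1)$ |
| Unlimited storage | $\ln r$ | $\sim r-1$ | $\ln r$ |

The constant in the middle row is Euler's constant.

For question (3), we find the optimal exponent whenever $r\le2$ (Theorem 3 and Corollary 2). As $r\to1$, it is asymptotic to $(r-1)^2/4$, while ZCC's exponent is asymptotic to $(r-1)^2/8$. For nearby distributions, their exponent can therefore be doubled without extra storage, and no larger factor is possible.

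### 1.2. Related Research

ZCC introduced the model and the use of irrelevant features of samples. Their Proposition 3 shows that a Pareto optimal policy may ask for two samples of the same kind, and so need not order the sample space. Our policy also asks for samples that have something in common. Di Tillio et al. (2021) study how informative the highest observations in a dataset are. Wang (2026) studies selective reporting in a different model, where the verifier has limited access to the sender's records.

The closest work on the error exponent is that of Chaidos et al. (2024) on *approximate lower bound arguments*. There, a prover reveals a few elements to show that he holds many. Their hashing constructions and lower bound give soundness error roughly $r^{-m}$, where $r$ is the ratio of the two set sizes. The last row of the table is essentially their result. They also study the tradeoff between proof size and communication when a lottery decides, separately for each element, whether it is passed on. Our lower bound allows the decision to keep or evict a sample to depend on the entire history. We know of no earlier bound for such agents.

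A factor of two also appears in cardinality estimation, where using the history of a bottom-$k$ sketch halves the variance (Cohen, 2015; Ting, 2014; see also Pettie et al., 2021). Those estimators maintain a trusted running counter. Our principal sees no history and trusts no counter.

Our lower bounds use backwards analysis (Seidel, 1993; Gärtner & Welzl, 2001), which we apply to the value function of the agent's control problem. Each round of our construction is a covering argument of the kind used for point processes by Lapidoth et al. (2015).

## 2. Preliminaries

Fix probability densities $g$ and $b$ on a Euclidean sample space. We write $g(H)$ and $b(H)$ for the masses of a set $H$. Let $r$ be the least number such that $g\le rb$ almost everywhere, and assume $1<r<\infty$.

A *policy* $\Pi$ is a measurable map that assigns an acceptance probability to each multiset of $m$ samples. For a finite multiset $D$, let

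$$F(D)=\max\{\Pi(R):R\subseteq D,\ |R|=m\},$$

with $F(D)=0$ if $|D|<m$. We write $D+x$ and $D-x$ for adding and removing a sample.

**Definition 1.** Let $s\ge m$. An *$s$-shortlist agent* sees i.i.d. samples $x_1,\dots,x_n$ in order. He starts with $M_0=\emptyset$. After seeing $x_i$, he chooses $M_i\subseteq M_{i-1}+x_i$ with $|M_i|\le s$. He is accepted with probability $F(M_n)$. His choices may be randomized and may depend on everything he has seen.

Let $p_g$ be the supremum of the acceptance probabilities of $s$-shortlist agents whose samples come from $g$. Let $p_b=\mathbb E_{D\sim b^n}F(D)$, exactly as in ZCC.

A *$\sigma$-limit*, for $1\le\sigma<\infty$, is a sequence of parameters with $m\to\infty$, $s/m\to\sigma$ and $n/m\to\infty$. The policy may depend on the parameters.

### 2.1. Illustrative Examples

For some policies, the restriction costs the agent nothing.

**Example 1.** The policy in ZCC's Theorem 3 accepts iff all $m$ samples lie in a fixed region $H$. An agent who keeps the first $m$ samples from $H$ does as well as one who keeps everything. More generally, call $\Pi$ a *ranking policy* if there is a measurable real-valued score such that it is always optimal to report $m$ samples of highest score, however ties are broken. A shortlist of size $m$ suffices for every such policy.

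For other policies, the restriction is decisive.

**Example 2.** Let $m=2$. Divide the sample space into $N=\lceil n^{3/2}\rceil$ cells of equal $g$-mass, and accept iff the two samples share a cell. An unrestricted good agent succeeds with probability tending to 1. An $s$-shortlist agent needs some new sample to hit the cell of a stored one, so $p_g\le ns/N\to0$ for fixed $s$.

### 2.2. The Exponents

For $\rho>1$, let $Y=Y(\rho)>0$ solve $(e^Y-1)/Y=\rho$, and set

$$I(\rho)=\int_0^Y\frac{e^{-y}-1+y}{y}\,dy,\qquad I(1)=0.$$

To describe both errors, we use a parameter $\kappa>0$. Let $P\in(0,1)$ be the unique solution of

$$\rho=\frac{(1-P)^{-\kappa}-1}{\kappa P}=\sum_{i\ge0}\frac{(\kappa+1)\cdots(\kappa+i)}{(i+1)!}P^i. \tag{1}$$

Put $\mu=1-(1-P)^\kappa$, so that $\rho=\mu/(\kappa P(1-\mu))$. With $w=w(q)=(1-q)^\kappa$, define

$$A_\kappa(\rho)=\int_0^P w\Big(\frac1{1-q}+\frac{\ln(1-q)}q\Big)dq,$$

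$$B_\kappa(\rho)=\int_0^P\Big(\frac{\kappa(1-w)}{1-q}-\frac{1-w+w\ln w}{q}\Big)dq .$$

**Lemma 1.** *For $\rho>1$, the following hold.*

1. *$\rho I'(\rho)=1-e^{-Y}$, and $\ln\rho-1+1/\rho<I(\rho)\le\ln^2\rho$.*
2. *$A_\kappa(\rho)>0$. As $\kappa\to\infty$, we have $\mu\to1-e^{-Y}$ and $B_\kappa(\rho)\to I(\rho)$.*
3. *$A_1(\rho)\le B_1(\rho)$, and both equal $(\rho-1)^2/4+O((\rho-1)^3)$ as $\rho\to1$. For some $\kappa\in(0,1]$, we have $A_\kappa(\rho)=B_\kappa(\rho)$.*
4. *If $\rho\le2$ and $\kappa\le1$, then $(\kappa+1)P\le1$.*

*Proof.* For part 1, divide $dI/dY=1-(1-e^{-Y})/Y$ by $d\ln\rho/dY=1/(1-e^{-Y})-1/Y$. Since $\rho=\int_0^1e^{Yx}dx$, we have $e^{Y/2}\le\rho<e^Y$. Hence $\rho I'(\rho)>1-1/\rho$, which integrates to the lower bound. The integrand of $I$ is at most $y/2$, so $I\le Y^2/4\le\ln^2\rho$.

For part 2, the integrand of $A_\kappa$ is positive. As $\kappa\to\infty$, equation (1) gives $\kappa P\to Y$. Substitute $q=y/\kappa$ in $B_\kappa$ and use bounded convergence.

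For part 3, take $\kappa=1$, so that $P=1-1/\rho$. The integrand of $A_1$ is $\sum_{i\ge1}q^i/(i(i+1))$, and the two integrands sum to $\sum_{i\ge1}q^i$. This gives the inequality and the expansions. As $\kappa\to0$, the series in (1) shows that $P$ converges to a point of $(0,1)$. Thus $A_\kappa$ has a positive limit while $B_\kappa\to0$, and the last claim follows by continuity.

For part 4, $\kappa\le1$ implies $\kappa+i\ge(\kappa+1)(i+1)/2$ for $i\ge1$. Therefore $\rho\ge\sum_{i\ge0}((\kappa+1)P/2)^i$, which exceeds 2 if $(\kappa+1)P>1$. ∎

The expansions of $I$ in the table follow from $Y\sim2(\rho-1)$ as $\rho\to1$, and from the fact that $\int_0^Y(1-e^{-y})\,dy/y-\ln Y$ tends to Euler's constant. Part 1 also gives

$$I_\sigma(r)=\int_1^r\min\{\sigma(1-e^{-Y(\rho)}),1\}\,\frac{d\rho}\rho .$$

In particular, $I_1=I$, and $I_\sigma(r)$ is continuous in $\sigma$ and approaches $\ln r$ strictly from below.

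## 3. Basic Results

This section develops the tools for our lower bounds. Fix a policy, assume $n\ge8m$, and put

$$\eta=(m/n)^{1/3},\qquad U=(1+\eta)n,\qquad \delta=e^{-\eta^2n/3},\qquad \gamma=\frac{1+\eta}{1-\eta}.$$

For fixed $m$ and $n\to\infty$, we have $\delta\to0$ and $\gamma^m\to1$. In a $\sigma$-limit, $\gamma^m=e^{o(m)}$ and $\delta$ decays faster than any exponential in $m$.

### 3.1. Fixed vs. Poisson Sample Sizes

Let $D_t$ consist of a Poisson$(t)$ number of i.i.d. samples from $g$, and let $\Psi(t)=\mathbb EF(D_t)$.

**Lemma 2.** *We have $\Pr[|D_U|<n]\le\delta$. For every $t\ge U/r$,*

$$\Psi(t)\le(\gamma rt/U)^m(p_b+\delta).$$

*Proof.* The first claim is a Chernoff bound. Let $T=(1-\eta)n/r=U/(\gamma r)$. Since $Tg\le(1-\eta)nb$, we can obtain $D_T$ by thinning a Poisson process of intensity $(1-\eta)nb$. By another Chernoff bound, that process has more than $n$ points with probability at most $\delta$. As $F$ is monotone, $\Psi(T)\le p_b+\delta$.

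We can also obtain $D_T$ by keeping each point of $D_t$ with probability $T/t$. A best report in $D_t$ survives with probability $(T/t)^m$, so $\Psi(T)\ge(T/t)^m\Psi(t)$. ∎

### 3.2. Shortlists vs. Full Datasets

Let samples from $g$ arrive at Poisson rate 1 during $[0,U]$. We assign a value $V_u(M)$ to holding the shortlist $M$ at time $u$. For any finite multiset $D$, write

$$W_u(D)=\max\{V_u(M):M\subseteq D,\ |M|\le s\}.$$

The value is defined by the Bellman equation

$$-\partial_uV_u(M)=\int\big(W_u(M+x)-V_u(M)\big)g(x)\,dx,\qquad V_U=F. \tag{2}$$

The right side is Lipschitz on the Banach space of bounded measurable functions of $M$, so there is a unique continuously differentiable solution. It takes values in $[0,1]$, as one sees by iterating the equivalent equation

$$V_u(M)=e^{u-U}F(M)+\int_u^Ue^{u-u'}\int W_{u'}(M+x)g(x)\,dx\,du'.$$

An arrival $x$ raises the value of a shortlist $M$ by at most $W_u(M+x)-V_u(M)$. By (2), the value of any agent's current shortlist is therefore a supermartingale. Running an $n$-sample strategy on the first $n$ arrivals, and using Lemma 2, gives

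$$V_0(\emptyset)\ge p_g-\delta. \tag{3}$$

We will follow the value of the best shortlist contained in a second dataset, of expected size $t(u)$. Two facts constrain it. Any value that it loses as the deadline approaches can be recovered, in expectation, from new samples. However, new samples rarely increase it, because at most $s$ points of a dataset are essential to its best shortlist. The next lemma combines these facts.

**Lemma 3.** *Let $t:[0,U]\to(0,\infty)$ and $\Phi:[0,U]\times[0,1]\to(0,\infty)$ be continuously differentiable, with $\Phi$ nondecreasing in its second argument. Let $c(u,z)\ge0$ and $\ell(u)$ be continuous. Suppose that, for all $u$ and all $z<z'$,*

$$\partial_z\Phi(u,z)(z'-z)-t'(u)\big(\Phi(u,z')-\Phi(u,z)\big)\le c(u,z')\Phi(u,z'), \tag{4}$$

*and that, for all $u$ and $z$,*

$$\frac{s\,c(u,z)}{t(u)}-\partial_u\ln\Phi(u,z)\le\ell(u). \tag{5}$$

*Then*

$$\mathbb E\,\Phi\big(U,F(D_{t(U)})\big)\ge\Phi\big(0,V_0(\emptyset)\big)\exp\Big(-\int_0^U\ell(u)\,du\Big).$$

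*Proof.* For fixed $D$, the function $u\mapsto W_u(D)$ is 1-Lipschitz. At an interior point where it is differentiable, its derivative equals $\partial_uV_u(M)$ for any maximizer $M$. Since $W_u(M+x)\le W_u(D+x)$, equation (2) gives

$$-\partial_uW_u(D)\le\int\big(W_u(D+x)-W_u(D)\big)g(x)\,dx. \tag{6}$$

Abbreviate $t=t(u)$, $z=W_u(D_t)$ and $z_x=W_u(D_t+x)\ge z$. The Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that, for nonnegative measurable $\psi$,

$$t\,\mathbb E\int\psi(x,D_t+x)g(x)\,dx=\mathbb E\sum_{x\in D_t}\psi(x,D_t).$$

If removing $x$ from $D_t$ lowers $W_u$, then $x$ belongs to every maximizing shortlist. There are at most $s$ such points. Hence, for every nonnegative measurable $\chi$,

$$\mathbb E\int\mathbf 1[z_x>z]\,\chi(z_x)g(x)\,dx\le\frac st\,\mathbb E\chi(z). \tag{7}$$

Now let $Z(u)=\mathbb E\Phi(u,W_u(D_{t(u)}))$. Expand the expectation according to the number of points. For each fixed list of points, the Poisson weight times the integrand is absolutely continuous in $u$. Integrating its derivative and applying Fubini's theorem shows that $Z$ is absolutely continuous and that, almost everywhere,

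$$Z'=\mathbb E\Big[\partial_u\Phi(u,z)+\partial_z\Phi(u,z)\,\partial_uW_u(D_t)+t'\int\big(\Phi(u,z_x)-\Phi(u,z)\big)g(x)\,dx\Big].$$

Applying (6) and (4), then (7), and then (5), we obtain

$$\begin{aligned}Z'&\ge\mathbb E\Big[\partial_u\Phi(u,z)-\int\mathbf 1[z_x>z]\,c(u,z_x)\Phi(u,z_x)g(x)\,dx\Big]\\&\ge\mathbb E\Big[\partial_u\Phi(u,z)-\frac st\,c(u,z)\Phi(u,z)\Big]\ge-\ell Z .\end{aligned}$$

To finish, integrate and use $W_0\ge V_0(\emptyset)$ and $W_U=F$. The latter holds because $s\ge m$. ∎

## 4. False Acceptances

### 4.1. A Lower Bound

Write $\mathrm{KL}(p\|p')$ for the relative entropy between Bernoulli distributions with means $p$ and $p'$. The first part of our lower bound holds for every fixed report size.

**Theorem 1.** *Consider any sequence of policies, possibly randomized.*

1. *Fix $m\le s$ and let $n\to\infty$. Every limit point of $(p_g,p_b)$ with $p_g\ge p_b$ satisfies*
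$$\mathrm{KL}(p_g\|p_b)\le mI_{s/m}(r)\le\min\{m\ln r,\ s\ln^2r\}.$$
2. *In a $\sigma$-limit, if $p_g\to1$, then $p_b\ge e^{-(I_\sigma(r)+o(1))m}$.*

For example, part 1 shows that making both errors at most $1/3$ requires a shortlist of size $\Omega(1/\ln^2r)$, regardless of how the principal uses irrelevant information.

*Proof.* Fix $L\ge0$, $\rho\in(1,r]$ and $\xi>0$. Let $Y=Y(\rho)$ and $\tau=U/(1-e^{-Y})$. Define the path $t(u)$ by

$$u=\tau(1-e^{-y}),\qquad t=\tau ye^{-y}+\xi,\qquad 0\le y\le Y.$$

Then $v:=t'(u)=1-y$ and $t(U)=U/\rho+\xi$.

Apply Lemma 3 with $\Phi=e^{Lz}$, $c=e^{v-1}-v\ge0$ and $\ell=sc/t$. With $a=L(z'-z)$, condition (4) reads

$$a-v(e^a-1)\le(e^{v-1}-v)e^a.$$

This is the inequality $a+v\le e^{a+v-1}$. Condition (5) holds with equality, and

$$\int_0^U\ell\,du\le s\int_0^Y\frac{e^{-y}-1+y}{y}\,dy=sI(\rho).$$

By convexity, $e^{Lz}\le1+(e^L-1)z$ on $[0,1]$. Lemma 3 and (3) thus give

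$$1+(e^L-1)\Psi(U/\rho+\xi)\ge e^{L(p_g-\delta)-sI(\rho)}.$$

Apply Lemma 2, let $\xi\to0$, and optimize over $\rho$. This yields

$$L(p_g-\delta)-\ln\big(1+(e^L-1)(p_b+\delta)\big)\le mI_{s/m}(r)+m\ln\gamma. \tag{8}$$

For part 1, pass to the limit in (8). The supremum of the left side over $L\ge0$ is then $\mathrm{KL}(p_g\|p_b)$. The second inequality follows from the choices $\rho=1$ and $\rho=r$, together with Lemma 1.

For part 2, we may assume $p_b+\delta\le1$. Taking $L=-\ln(p_b+\delta)$ in (8) gives

$$(p_g-\delta)\ln\frac1{p_b+\delta}\le(I_\sigma(r)+o(1))m.$$

The claim follows because $\delta$ decays faster than any exponential. ∎

### 4.2. A Matching Policy

The principal publishes several long lists of features. She accepts if enough of the reported samples share one feature from every list. The agent commits to these features one at a time, each time choosing one that many of his current samples happen to have.

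**Theorem 2.** *Fix $\kappa>0$ and $\rho\in(1,r]$, and let $P$ and $\mu$ be as in Section 2.2. In any $\sigma$-limit with $\sigma\mu\le1$, there are deterministic policies with*

$$1-p_g\le e^{-(A_\kappa(\rho)-o(1))s},\qquad p_b\le e^{-(B_\kappa(\rho)+\mu\ln(r/\rho)-o(1))s}.$$

*Proof.* Fix $r'\in(1,r)$ and a large integer $K$. Put

$$\Delta=K^{-2/3},\qquad h=\lfloor(1-\Delta)s\rfloor,\qquad m'=\lfloor\mu h\rfloor,\qquad\tau=\kappa n/\mu.$$

For $0\le j\le K$, put

$$q_j=Pe^{-(K-j)\Delta},\qquad w_j=(1-q_j)^\kappa,\qquad d_j=\lfloor\Delta w_jh\rfloor.$$

Then $h+d_j\le s$, and $m'\le m$ for large $m$. We take the $\sigma$-limit first and let $K\to\infty$ afterwards. In the second limit, $\Delta$, $q_0$ and $K\Delta^2$ all tend to zero.

*The policy.* The set $\{g\ge r'b\}$ has positive $g$-mass, and $h/\tau\to0$. So for large $m$, this set has a subset $H_0$ with $g(H_0)=h/(\tau q_0)$. Define

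$$\pi_j=\binom{h+d_j}{d_j}e^{-\Delta h}(1-e^{-\Delta})^{d_j}\quad(1\le j\le K),\qquad \pi_{K+1}=\binom h{m'}\Delta^{m'}(1-\Delta)^{h-m'}.$$

For $1\le j\le K+1$, list $j$ consists of $N_j=\lceil s^2/\pi_j\rceil$ subsets of $H_0$, called *features*. Under $g$ conditioned on $H_0$, all features are mutually independent. Those in the first $K$ lists have probability $e^{-\Delta}$, and those in the last have probability $\Delta$. Such sets exist because $g$ has no atoms.

A *cell* is an intersection of $K+1$ features, one from each list. The policy accepts iff some cell contains at least $m'$ of the reported samples.

*The good agent.* He begins by collecting $h$ samples in $H_0$ and marking them *active*. In round $j=1,\dots,K$, he does the following.

1. He collects the next $d_j$ samples that fall in $H_{j-1}$ and marks them active.
2. He chooses the first feature in list $j$ that contains at least $h$ of the $h+d_j$ active samples.
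3. He lets $H_j$ be the intersection of this feature with $H_{j-1}$. The earliest $h$ active samples in $H_j$ stay active, and the others become inactive.

Finally, he chooses a feature in the last list that contains at least $m'$ active samples. He discards only inactive samples, and only when he runs out of room. He can therefore fill the remaining places in his report.

Before the agent consults list $j$, his behavior depends only on which samples lie in $H_0$ and in the features of earlier lists. Conditioned on that information, the features of list $j$ are suitable independently, each with probability at least $\pi_j$. So the probability that he ever fails to find a feature is at most $(K+1)e^{-s^2}$.

It remains to bound the probability that he runs out of samples. Extend the stream indefinitely, and let him continue collecting with an arbitrary feature if none is suitable. Whatever features he chooses, $g(H_j)=h/(\tau q_j)$. The number $N$ of samples he examines is thus a sum of $O(s)$ independent geometric variables. Of these, $h$ have parameter $h/(\tau q_0)$, and in round $j$ a further $d_j$ have parameter $h/(\tau q_{j-1})$.

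A geometric variable $G$ with parameter $h/(\tau q)$ is stochastically at most 1 plus an exponential variable of that rate. Hence $\mathbb Ee^{hG/\tau}\le e^{h/\tau}/(1-q)$. Markov's inequality gives

$$-\frac1h\ln\Pr[N>n]\ge\frac\mu\kappa+\ln(1-q_0)+\sum_{j=1}^K\Delta w_j\ln(1-q_{j-1})-o(1).$$

Since $\Delta=\ln q_j-\ln q_{j-1}$, the sum tends to $\int_0^Pw\ln(1-q)\,dq/q$ as $K\to\infty$. Also $\mu/\kappa=\int_0^Pw\,dq/(1-q)$. The right side therefore tends to $A_\kappa(\rho)$.

*The bad agent.* Every cell $H$ satisfies

$$nb(H)\le\frac{n\Delta h}{r'\tau P}=\Delta h(1-\mu)\frac\rho{r'}.$$

A union bound over cells and over sets of $m'$ samples gives

$$p_b\le\Big(\prod_{j=1}^KN_j\Big)\cdot N_{K+1}\Big(\frac{e\Delta h(1-\mu)\rho}{m'r'}\Big)^{m'}. \tag{9}$$

For $j\le K$ and $x=\Delta w_j$, Stirling's formula gives

$$\begin{aligned}\frac{\ln N_j}h&\to\Delta+x\ln\frac{x}{1-e^{-\Delta}}-(1+x)\ln(1+x)\\&=\Delta(1-w_j+w_j\ln w_j)+O(\Delta^2),\end{aligned}$$

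with an absolute constant in the error term. Similarly,

$$\frac{\ln N_{K+1}}h\to\mu\ln\frac\mu\Delta+(1-\mu)\ln\frac{1-\mu}{1-\Delta}.$$

Substituting into (9), the terms in $\ln\Delta$ cancel, and

$$-\frac{\ln p_b}h\ge-\ln(1-\mu)-\mu+\mu\ln\frac{r'}\rho-\sum_{j=1}^K\Delta(1-w_j+w_j\ln w_j)-O(\Delta+K\Delta^2)-o(1).$$

We have $-\ln(1-\mu)-\mu=\int_0^P\kappa(1-w)\,dq/(1-q)$. As $K\to\infty$ and $r'\to r$, the right side therefore tends to $B_\kappa(\rho)+\mu\ln(r/\rho)$, and $h/s\to1$. Letting $K$ and $r'$ vary sufficiently slowly along the $\sigma$-limit proves both bounds. ∎

**Corollary 1.** *In every $\sigma$-limit, there are deterministic policies with $p_g\to1$ and $p_b=e^{-(I_\sigma(r)+o(1))m}$. No policies with $p_g\to1$ achieve a larger exponent.*

*Proof.* Let $\rho^*$ attain the minimum defining $I_\sigma(r)$. By Lemma 1, $\rho^*>1$ and $\sigma(1-e^{-Y(\rho^*)})\le1$, with equality if $\rho^*<r$.

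For $1<\rho<\rho^*$, Theorem 2 thus applies to all large $\kappa$. It gives $p_g\to1$ because $A_\kappa(\rho)>0$. As $\kappa\to\infty$, its false acceptance exponent, normalized by $m$, tends to

$$\sigma I(\rho)+\sigma(1-e^{-Y(\rho)})\ln(r/\rho).$$

As $\rho\to\rho^*$, this tends to $I_\sigma(r)$. Choose $\kappa$ and $\rho$ to vary sufficiently slowly. Theorem 1 gives the converse. ∎

### 4.3. Ranking Policies

By Lemma 1, the next exponent is strictly smaller than $I(r)$. Thus, even when $s=m$, asking for the best samples loses an exponential factor.

**Proposition 1.** *In any $\sigma$-limit, the optimal false acceptance exponent of ranking policies with $p_g\to1$ is $\ln r-1+1/r$.*

*Proof.* Break ties in the score by independent uniform labels, and map each sample to its upper quantile under $g$. The quantiles of $D_t$ form a Poisson process of rate $t$ on $[0,1]$. The top $m$ samples can therefore be generated from $m$ independent exponential gaps of rate $t$, by a randomized map that does not depend on $t$. If the gaps sum to more than 1, the map records that there are fewer than $m$ samples.

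The relative entropy of the exponential distribution of rate $U$ with respect to that of rate $U/r$ is $\ln r-1+1/r$. By data processing,

$$\mathrm{KL}\big(\Psi(U)\,\|\,\Psi(U/r)\big)\le m(\ln r-1+1/r).$$

Lemma 2 gives $\Psi(U)\ge p_g-\delta$ and $\Psi(U/r)\le\gamma^m(p_b+\delta)$. The converse now follows from $\mathrm{KL}(p\|p')\ge p\ln(1/p')-\ln2$.

For the other direction, use the first policy of Example 1. Choose $H$ with $ng(H)=m+m^{2/3}$ and $g\ge(r-o(1))b$ on $H$, and apply Chernoff bounds. ∎

## 5. Both Kinds of Error

We now take $s=m$ and require both errors to be exponentially small. Theorem 2, with $\rho=r$, achieves the pair of exponents $(A_\kappa(r),B_\kappa(r))$. We show that when $(\kappa+1)P\le1$, no policy improves on both. We first need an elementary inequality.

**Lemma 4.** *For $v\in[0,1]$ and $k\ge0$, let $f_v(k)=\big(\frac{k+v}{k+1}\big)^{k+1}$. Then $f_v$ is nondecreasing and concave, $f_v(0)=v$, and*

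$$\big(k(1-\zeta)+v\big)\zeta^k\le f_v(k)\qquad\text{for }0<\zeta\le1.$$

*Proof.* The displayed inequality is the weighted AM–GM inequality with weights $1$ and $k$. For $k>0$, put $x=(1-v)/(k+1)$. Then

$$(\ln f_v)'=\ln(1-x)+\frac x{1-x}\in\Big[0,\frac{x^2}{1-x}\Big],\qquad(\ln f_v)''=-\frac{x^2}{(k+1)(1-x)^2}.$$

Since $x^2\le1/(k+1)$, we get $f_v''/f_v=(\ln f_v)''+((\ln f_v)')^2\le0$. ∎

**Theorem 3.** *Let $s=m\to\infty$ and $n/m\to\infty$. Fix $\kappa>0$, let $P$ solve (1) with $\rho=r$, and assume $(\kappa+1)P\le1$. If a sequence of policies satisfies $1-p_g\le e^{-(A_\kappa(r)+\varepsilon)m}$ for a fixed $\varepsilon>0$, then*

$$p_b\ge e^{-(B_\kappa(r)+o(1))m}.$$

The proof uses a potential that rewards a shortlist for having a small failure probability, but only up to a target. The target is relaxed as time passes.

*Proof.* Fix $\xi>0$, and put $\nu=\xi^4$ and $\tau=\kappa U/\mu$. For $0\le q\le P$ and $w=(1-q)^\kappa$, define

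$$u=\tau(1-w)/\kappa,\qquad t_0=\tau qw,\qquad t=t_0+\xi U.$$

Then $v:=t'(u)=1-(\kappa+1)q$ lies in $[0,1]$. Also $t(U)=U(1/r+\xi)$ and $du/t_0=dq/(q(1-q))$. Set

$$\alpha(u)=f_v'(\kappa),\qquad\beta(u)=f_v(\kappa)-v-\kappa f_v'(\kappa).$$

By Lemma 4, both are nonnegative, and

$$f_v(k)-v\le\beta+k\alpha\qquad\text{for every }k\ge0. \tag{10}$$

We have $f_v(\kappa)=w(1-q)$ and $f'_v(\kappa)=w\big((1-q)\ln(1-q)+q\big)$. Substitution gives

$$\int_0^U\frac\alpha{t_0}\,du=A_\kappa(r),\qquad\int_0^U\frac\beta{t_0}\,du=B_\kappa(r). \tag{11}$$

Define the target, the scaled shortfall from it, and the potential by

$$a(u)=\frac{\varepsilon m}2+m\int_u^U\frac{\alpha(u')}{t(u')}\,du',$$

$$k(u,z)=\nu\max\{a(u)+\ln(1-z+\delta),\,0\},\qquad\Phi(u,z)=e^{-k(u,z)^2/(2\nu)}.$$

The function $\Phi$ is continuously differentiable and nondecreasing in $z$, with

$$\partial_z\ln\Phi=\frac k{1-z+\delta},\qquad\partial_u\ln\Phi=\frac{mk\alpha}t .$$

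To check (4), fix $z<z'$. Write $k=k(u,z)$, $k'=k(u,z')\le k$ and $\zeta=(1-z'+\delta)/(1-z+\delta)$. The ratio

$$\lambda=\frac{\Phi(u,z)}{\Phi(u,z')}=e^{-(k^2-k'^2)/(2\nu)}$$

is at most $e^{-(k-k')^2/(2\nu)}$. It is also at most $\zeta^{k'}$. This is clear if $k'=0$, and otherwise follows from $k-k'=-\nu\ln\zeta$. The left side of (4), divided by $\Phi(u,z')$, is therefore

$$\begin{aligned}\big(k(1-\zeta)+v\big)\lambda-v&\le\big(k'(1-\zeta)+v\big)\zeta^{k'}+(k-k')e^{-(k-k')^2/(2\nu)}-v\\&\le f_v(k')+\sqrt\nu-v .\end{aligned}$$

So (4) holds with $c(u,z)=f_v(k(u,z))-v+\sqrt\nu\ge0$. By (10), condition (5) holds with $\ell=m(\beta+\sqrt\nu)/t$. Since $t\ge\max\{t_0,\xi U\}$, equation (11) gives

$$\int_0^U\ell\,du\le(B_\kappa(r)+\xi)m.$$

We now evaluate the potential at the two ends. By (11), $a(0)\le(A_\kappa(r)+\varepsilon/2)m$. By (3) and the hypothesis, for large $m$,

$$1-V_0(\emptyset)+\delta\le1-p_g+2\delta\le e^{-a(0)}.$$

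Hence $\Phi(0,V_0(\emptyset))=1$. At the other end, $a(U)=\varepsilon m/2$. Thus $\Phi(U,z)\le e^{-\Omega(m^2)}$ for $z\le1/2$, while $\Phi(U,z)\le1\le2z$ for $z>1/2$. Lemmas 3 and 2 give

$$e^{-(B_\kappa(r)+\xi)m}\le e^{-\Omega(m^2)}+2\gamma^m(1+r\xi)^m(p_b+\delta).$$

It follows that $\limsup(-\ln p_b)/m\le B_\kappa(r)+(1+r)\xi$. Let $\xi\to0$. ∎

**Corollary 2.** *Let $1<r\le2$, $s=m\to\infty$ and $n/m\to\infty$. Choose $\kappa\in(0,1]$ with $A_\kappa(r)=B_\kappa(r)$, and call this common value $C(r)$. Then*

$$\inf_\Pi\max\{1-p_g,\ p_b\}=e^{-(C(r)+o(1))m},$$

*and deterministic policies attain this exponent. As $r\to1$,*

$$C(r)=\frac{(r-1)^2}4+O((r-1)^3)=\big(2+O(r-1)\big)\cdot\frac{(1-r^{-1/2})^2}2 .$$

*Proof.* By Lemma 1, such a $\kappa$ exists and satisfies the assumption of Theorem 3. Theorem 2 achieves the exponent $C(r)$, and Theorem 3 rules out a larger exponent along any subsequence. The same two theorems with $\kappa=1$ give $A_1(r)\le C(r)\le B_1(r)$. The expansion follows from Lemma 1. ∎

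## 6. Conclusion

We studied policies that a good agent can pass with a running shortlist and that remain sound against an unrestricted bad agent. For two continuous distributions with bounded likelihood ratio, and as $m$ and $n/m$ grow, we found the optimal false acceptance exponent at every fixed ratio of storage to report size (Corollary 1). Ranking policies never attain it (Proposition 1). For $s=m$ and $r\le2$, we also found the optimal exponent of the larger error (Corollary 2).

Several questions remain open. For $r>2$, our results place the exponent of the larger error between $\sup_\kappa\min\{A_\kappa(r),B_\kappa(r)\}$ and $I(r)$, but do not determine it in general. Our policy uses exponentially long lists of features, and we have not addressed the running time of either party. Finally, how much does the principal gain if she knows that the bad agent is also limited to a shortlist?
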